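# The College Application Problem with Divisible Fees: NP-Hardness and a Conditionally Tight Time Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** The college application problem asks for a set of independent Bernoulli rewards with the largest expected maximum, subject to a budget $H$ on fees. Kapur and Hong solve it for $m$ schools with integer fees in $O(Hm+m\log m)$ time. We study its complexity in terms of $m$ and the largest fee $G$. When each fee divides all larger ones, the knapsack problem is easy, but we show that college application remains NP-hard. Assuming that satisfiability of nondeterministic branching programs admits no exponential saving over exhaustive search, we also show that it requires $(mG)^{1-o(1)}$ time when $G$ may be as large as any fixed positive power of $m$. This holds even for inverse-polynomial accuracy, and four distinct fees suffice when $G\le m$. For $O(\log m)$-bit data, we give an algorithm that takes $\tilde O(mG)$ time with divisible fees and $\tilde O(mG^2)$ time with arbitrary integer fees. It is exact in real arithmetic with exponentials and logarithms, and it attains any inverse-polynomial accuracy on a word RAM.

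## 1 Introduction

Our subject is the *college application problem* of Kapur and Hong (2022):

$$
\begin{aligned}
\text{maximize}\quad & v(\mathcal X)=\operatorname E\bigl[\max\{t_jZ_j: j\in\mathcal X\}\bigr]\\
\text{subject to}\quad & \mathcal X\subseteq\{1,\dots,m\},\qquad g(\mathcal X)=\sum_{j\in\mathcal X}g_j\le H .
\end{aligned}
$$

School $j$ has utility $t_j>0$ and charges a positive integer fee $g_j$. The admission decisions $Z_j$ are independent Bernoulli variables with means $f_j>0$, and $v(\varnothing)=0$. A student buys a portfolio $\mathcal X$ of applications and attends the best school that admits her.

Kapur and Hong give a dynamic program with running time $O(Hm+m\log m)$. They find it the fastest of their algorithms with an accuracy guarantee when the fees are small, unequal integers. If $H$ grows in proportion to $m$, however, its running time is quadratic even for bounded fees. We ask how far it can be improved in terms of $m$ and $G=\max_j g_j$.

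The knapsack problem suggests an optimistic answer. It can be solved in $\tilde O(m+G^2)$ time (Bringmann 2024; Jin 2024), and for polynomially bounded data the exponent of $G$ has recently fallen below $1.84$ (see Zhou 2026). If the weights are *divisible*, meaning that each divides all larger ones, then knapsack is solvable in polynomial time (Hartmann and Olmstead 1993).

We show that college application is harder in both respects. It is NP-hard with divisible fees. Under a satisfiability hypothesis, it also has no $O(mG^{1-\varepsilon}+G^c)$ algorithm for any constants $\varepsilon,c>0$, even with four distinct fees. On the other hand, for divisible fees and $O(\log m)$-bit data, the factor $H$ in the dynamic program can be replaced by $\tilde O(G)$.

### 1.1 Methodological orientation

Kapur and Hong prove NP-completeness by making admission unlikely, so that $v$ is nearly linear. Any lower bound obtained in that way is a lower bound for knapsack. We keep the next term of the expansion, which is an ordered case of the *half-product* functions of Badics and Boros (1998). This term can force a portfolio to trace a path in a graph while the low-order digits of the amount spent store a number.

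To read the stored number, we adapt the recursive construction of parametric shortest paths due to Carstensen (1983), as developed by Mulmuley and Shah (2001) and Gajjar and Radhakrishnan (2019). That a small graph can extract the digits of its parameter is their idea. We prove a version whose distance function has a form that our reduction can cancel.

The choice of hypothesis needs care. The quadratic lower bound for knapsack (Cygan et al. 2019) rested on the $(\min,+)$-convolution hypothesis, which Alman and Vassilevska Williams (2026) refuted. The lower bounds of Abboud et al. (2019; 2022) for subset sum and scheduling are the closest to ours. They use the Strong Exponential Time Hypothesis (SETH) or a variant of it, and they rely on the difficulty of subset sum, which disappears for divisible sizes. Moreover, a recent preprint that we have not verified announces a refutation of #ETH (arXiv:2612.34699), which would also refute SETH.

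We therefore reduce from a more general problem, following Abboud et al. (2016). A *nondeterministic branching program* is an acyclic digraph with a source and a sink, some of whose arcs are labeled by literals. An assignment satisfies it if all literals on some source–sink path are true.

**Hypothesis 1.** There is no $\delta>0$ such that satisfiability of nondeterministic branching programs with $k$ variables and $s$ arcs can be decided in $2^{(1-\delta)k}s^{O(1)}$ time.

SETH implies this hypothesis. We know of no way to contradict it using a subexponential algorithm for 3-SAT.

On the algorithmic side, a greedy algorithm is exact for equal fees (Chade and Smith 2006; Kapur and Hong 2022). When unequal fees are subtracted from the objective, Agnetis et al. (2025) give an $O(m^2G)$ dynamic program. Our algorithm discards states by exchanging subsets of equal cost. Polak et al. (2021) use that technique for knapsack, and Klein et al. (2023) and Bringmann et al. (2026) use it to bound prefix loads in scheduling. The additional work here is to control a multiplicative objective and to locate the states that must be kept.

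### 1.2 Structure of this paper

Section 2 embeds a class of quadratic objectives in the college application problem. Section 3 proves the two lower bounds. Section 4 shows that the cumulative spending of some optimal portfolio stays near that of a fractional portfolio, and derives the algorithm. Section 5 lists the remaining gaps.

## 2 Notation and preliminary results

Data have *$B$ bits* if all their numerators and denominators are less than $2^B$. Running times refer to a word RAM unless stated otherwise, and $\tilde O$ hides polylogarithmic factors.

### 2.1 Charge functions

Fix a list of schools with their fees. Their probabilities and utilities will be chosen later. Let

$$P_j=P_j(\mathcal X)=\sum_{i\in\mathcal X,\ i<j}g_i$$

be the amount spent before school $j$.

**Definition 1 (Charge function).** A *charge function* has the form

$$F(\mathcal X)=e_0+\sum_{j\in\mathcal X}(e_j+b_jP_j)$$

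with integer coefficients. Its *rate* at $j$ is $b_j/g_j$. A list $(F_1,\dots,F_\ell)$ of charge functions is *ordered* if, for each $j<m$, the first function whose rates at $j$ and $j+1$ differ, if there is one, has the lower rate at $j+1$.

Rates add when charge functions are added. Also,

$$P_k^2=\sum_{j\in\mathcal X,\ j<k}(g_j^2+2g_jP_j).$$

Hence an integer polynomial $\lambda P_k^2+\lambda'P_k+\lambda''$ is a charge function, with rate $2\lambda$ before $k$ and rate zero from $k$ on. We allow $k=m+1$.

**Lemma 1 (Embedding).** *Suppose that an ordered list $(F_1,\dots,F_\ell)$ is given, with fees and coefficients at most $U_0$ in absolute value. In $O(\ell m)$ arithmetic operations, we can compute probabilities, utilities, and a number $\eta>0$, all of $O(\ell\log(2mU_0))$ bits, with the following property.*

*Let $H$ be any budget that some portfolio spends exactly. Then every feasible portfolio within $\eta/2$ of the optimal valuation costs exactly $H$, and it lexicographically minimizes $(F_1,\dots,F_\ell)$ among the portfolios of that cost.*

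*Proof.* We have $|F_i|\le3m^2U_0^2$. Rates are at most $U_0$ in absolute value, and distinct rates differ by at least $U_0^{-2}$. Therefore, for $K=6m^2U_0^3+1$, the function $Q=\sum_iK^{\ell-i}F_i$ ranks portfolios lexicographically and has nonincreasing rates.

Add a multiple of $g(\mathcal X)^2$ to $Q$ so that all its coefficients $b_j$ are positive, and drop its constant term. Neither change affects comparisons between portfolios of equal cost. Let $U$ bound the fees and the absolute values of the coefficients of $Q$. Set

$$\eta=\frac1{8m^3U^3},\qquad f_j=\eta b_j,\qquad t_j=\frac{g_j-\eta e_j}{f_j}.$$

Apply the Bonferroni inequalities to the event that the maximum exceeds a threshold, and integrate over the threshold. With all indices in $\mathcal X$, this gives

$$v(\mathcal X)=\sum_jf_jt_j-\sum_{i<j}f_if_j\min\{t_i,t_j\}+E,$$

where

$$0\le E\le\sum_{i<j<k}f_if_jf_kt_k\le2\binom m3\eta^2U^3.$$

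The term for the pair $i<j$ equals $\eta\min\{(g_i-\eta e_i)b_j,\,(g_j-\eta e_j)b_i\}$. Since $g_ib_j\le g_jb_i$, this is within $\eta^2U^2$ of $\eta g_ib_j$. Thus

$$|v(\mathcal X)-g(\mathcal X)+\eta Q(\mathcal X)|\le\eta^2m^3U^3=\eta/8 .$$

Finally, $\eta|Q|\le\eta m^2U^2\le1/8$. A portfolio costing less than $H$ is therefore suboptimal by at least $1/2$. A portfolio of cost $H$ that fails to minimize the integer $Q$ is suboptimal by at least $3\eta/4$. ∎

### 2.2 A tiling technique

Give school $j$ an integer *anchor* $\alpha_j$, and think of the school as the interval $[\alpha_j,\alpha_j+g_j]$. The expression

$$\tau_j(P)=3g_j(P-\alpha_j)^2-(P+g_j)^3+P^3$$

is affine in $P$, with slope $-3g_j(2\alpha_j+g_j)$. Its rates are therefore nonincreasing when the intervals are listed by midpoint.

Consider a consecutive block of the list across which the amount spent rises from $P'$ to $P''$. The cubes telescope, so summing over the chosen schools in the block gives

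$$\sum_j\tau_j(P_j)+(P'')^3-(P')^3=3\sum_jg_j(P_j-\alpha_j)^2. \tag{1}$$

The right side vanishes exactly when the chosen intervals tile $[P',P'']$.

With equal fees, the optimal portfolios are nested in the budget. Our first application shows that one half-price school can make consecutive optima disjoint.

**Example 1.** Take one school with fee $1$ and anchor $0$, followed by schools with fee $2$ and anchors $0,1,\dots,m-2$. Apply Lemma 1 to $\sum_{j\in\mathcal X}\tau_j(P_j)$. For each $H=1,\dots,m$, the unique optimal portfolio is the unique tiling of $[0,H]$.

For even $H$, it consists of the full-price schools with anchors $0,2,\dots,H-2$. For odd $H$, it consists of the half-price school and the schools with anchors $1,3,\dots,H-2$. Each additional unit of budget thus replaces the entire portfolio.

## 3 Lower bounds for divisible fees

All fees in the two theorems of this section are powers of two.

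### 3.1 NP-hardness

A tiling can bind several small fees together so that they act as one arbitrary integer.

**Theorem 1 (Hardness with divisible fees).** *Finding an optimal portfolio is NP-hard even when every fee is a power of two.*

*Proof.* Take a subset sum instance with positive integers $w_1,\dots,w_k$, total $\Omega$, and target $1\le w\le\Omega$. Let $L$ be the least power of two exceeding $12k\Omega^2$, and let $H=2kL+w$. For each $i$, create

- three *large* schools, corresponding to the interval $[(2i-2)L,\,2iL]$ and its two halves;
- one *small* school for each power of two in the binary expansion of $w_i$, with that fee and with anchor $(2i-1)L$.

List the schools by midpoint. For each $i$, the order is the first half, the whole interval, the small schools, and the second half. Put

$$F(\mathcal X)=\sum_{j\in\mathcal X}\bigl(g_j(P_j-\alpha_j)^2+\omega_j\bigr).$$

Here $\omega_j=-g_jL^2/4$ for a small school, $\omega_j=w_iL^2/4$ for the first half of interval $i$, and $\omega_j=0$ otherwise. By (1), $3F$ agrees with an ordered charge function on portfolios of cost $H$. By Lemma 1, it suffices to show that the subset sum instance has a solution if and only if some such portfolio has $F<L^2/4$.

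A portfolio of cost $H$ spends $w$ on small schools and $2kL$ on large ones. Write $P_j-\alpha_j=L\zeta_j+\theta_j$, where $\zeta_j$ is an integer and $0\le\theta_j\le\Omega\le L/2$. If a chosen large school has $\zeta_j\ne0$, then $F\ge L^3/4-\Omega L^2/4\ge L^2/4$.

Otherwise, the large schools tile $[0,2kL]$. Let $I$ be the set of intervals covered by their halves. A chosen small school belonging to $i\notin I$ has $\zeta_j=1$ and contributes at least $3L^2/4$. For $i\in I$, the terms $\omega_j$ sum to $L^2/4$ times the total fee of the omitted small schools of $i$. Thus $F<L^2/4$ forces the chosen small schools to be exactly those of $I$, and then $\sum_{i\in I}w_i=w$.

Conversely, such a set $I$ yields a portfolio with $F\le H\Omega^2\le3kL\Omega^2<L^2/4$. ∎

### 3.2 Reading the digits of a parameter

Fix a constant $D\ge1$. Implied constants in the rest of this section may depend on $D$. Let $n\ge2$ be a power of two, and put $N=n^D$ and $\beta_a=n^{D-a}$.

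For $\theta\in\{0,\dots,N-1\}$, let $r_1,\dots,r_D$ be its base-$n$ digits, most significant first, and let $\theta_a=\theta\bmod\beta_a$. Then

$$\theta_0=\theta,\qquad\theta_{a-1}=\beta_ar_a+\theta_a,\qquad\theta_D=0 .$$

Call a function *digital in base $n$* if it has the form

$$\Psi(\theta)=\sum_{a=1}^D\bigl(\psi_a(r_a)+\lambda_a\theta_{a-1}^2\bigr)$$

for integer-valued functions $\psi_a$ and integers $\lambda_a$. We identify digits using the polynomial

$$\pi_{a,r}(x)=(x-\beta_ar)(x-\beta_ar-\beta_a+1).$$

At an integer $x$, it is nonpositive if $\lfloor x/\beta_a\rfloor=r$ and positive otherwise.

A *parametric graph* is an acyclic digraph with a source and a sink, whose arc weights are affine functions of $\theta$ with integer coefficients. We assume that the sink is reachable, and we write $\operatorname{dist}(\theta)$ for the least weight of a source–sink path.

**Lemma 2 (Digit reader).** *There are a parametric graph with $O(n^2)$ arcs and a digital function $\Phi$, both explicit and with coefficients of size $N^{O(1)}$, such that the following holds. For any $a$ and any $\varphi:\{0,\dots,n-1\}\to\{0,1\}$, adding $1$ to the weights of suitable arcs makes*

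$$\operatorname{dist}(\theta)=\Phi(\theta)+\varphi(r_a)\qquad(\theta=0,\dots,N-1).$$

*Proof.* A path makes steps $i=1,\dots,2^D-1$. If $i=2^{a-1}(2l+1)$, give step $i$ the *level* $a$ and the sign $\sigma_i=(-1)^l$. Starting from $h_0=0$, the path chooses $\rho_i\in\{0,\dots,n-1\}$ and moves from the vertex $(i-1,h_{i-1})$ to $(i,h_i)$, where $h_i=h_{i-1}+\sigma_i\rho_i$. Arcs of weight zero join the last layer to the sink. There are $O(n^2)$ arcs.

Call a step of level $a$ *correct* if $\rho_i=r_a$. For each step $i$ of level $a$, define

$$
\begin{aligned}
E_i={}&\beta_a\rho_i(\beta_a\rho_i+\beta_a-1-2\theta)\\
&+2\sigma_i\beta_a\sum_{c<a}\beta_c\bigl(\rho_{i+2^{c-1}}\,h_{i+2^{c-1}-1}-\rho_{i-2^{c-1}}\,h_{i-2^{c-1}}\bigr).
\end{aligned}
$$

The first line and each product $\rho h$ depend on just one arc and are affine in $\theta$. Thus any integer combination of the $E_i$ can be realized by arc weights.

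Suppose that all steps of level less than $a$ are correct. The steps $i\pm2^{c-1}$ have level $c$, so both choose $r_c$. For $0<o<2^{c-1}$, the index $i$ is divisible by four times the largest power of two dividing $o$. The steps $i+o$ and $i-o$ therefore have the same level, which is less than $c$, and opposite signs. They cancel, leaving

$$h_{i+2^{c-1}-1}-h_{i-2^{c-1}}=\sigma_i\rho_i .$$

Since $\sum_{c<a}\beta_cr_c=\theta-\theta_{a-1}$, we obtain

$$E_i=\pi_{a,\rho_i}(\theta_{a-1})-\pi_{a,0}(\theta_{a-1}).$$

The unique minimizer is $\rho_i=r_a$, where the value is $\theta_a^2-\theta_{a-1}^2+\beta_a(\beta_a-1)r_a$.

Choose an integer $K=N^{O(1)}$ that exceeds $2\sum_i|E_i|$ for every path and every $\theta$. Give a path the weight $\sum_iK^{D-\operatorname{level}(i)}E_i$. Comparing at the least level that contains an incorrect step shows that the all-correct path is uniquely shortest. Its weight is the digital function

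$$\Phi(\theta)=\sum_{a=1}^D(2K)^{D-a}\bigl(\theta_a^2-\theta_{a-1}^2+\beta_a(\beta_a-1)r_a\bigr).$$

Every other path has weight at least $\Phi(\theta)+1$. Adding $\varphi(\rho_i)$ at step $i=2^{a-1}$ now gives the claim. ∎

When the vertices of a graph are integers, call $w-u$ the *length* of the arc $(u,w)$. Lengths will become fees, so we need only a few of them.

**Lemma 3 (Three lengths suffice).** *Let a parametric graph have vertices $0,\dots,V-1$ in topological order, with source $0$ and sink $V-1$. Suppose that each gap between consecutive vertices is crossed by at most $W$ arcs, where $W$ is a power of two. Then we can construct a graph with the same distance function, source $0$, sink $T<4VW$, and $\Theta(VW)$ arcs, all of length $1$, $W$, or $4W$.*

*Proof.* Greedily color the arcs with $0,\dots,W-1$, in order of their tails, so that arcs crossing a common gap receive different colors.

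Replace vertex $u$ by a path of unit steps from $4Wu$ to $4Wu+2W-1$. Replace an arc $(u,w)$ of color $c$ by a path from $4Wu+W+c$ to $4Ww+c$. This path makes one step of length $W$, then $w-u-1$ steps of length $4W$, and then two steps of length $W$. Its first arc carries the original weight. All other new weights are zero.

The interior vertices of this path have the form $4Wi+2W+c$ or $4Wi+3W+c$, with $u\le i<w$. By the coloring, they lie on no other replacement path. Each vertex path is entered in its first half and left in its second half. Hence the source–sink paths of the two graphs correspond and have equal weights. ∎

### 3.3 Storing the parameter in the amount spent

We now make a portfolio choose both $\theta$ and a path. The remainder of its spending modulo $L=8N$ carries $\theta$ from one arc to the next.

**Lemma 4 (From graphs to markets).** *Take a parametric graph on $\{0,\dots,T\}$ with source $0$, sink $T$, and positive arc lengths, and let $\Psi$ be digital in base $n$. We can construct a list of schools, a budget $H$, and an ordered list of $D+2$ charge functions such that:*

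1. *There is a school of fee $L(w-u)$ for each arc $(u,w)$. The other $O(n)$ schools have fees in $\{\beta_1,\dots,\beta_D,L\}$.*
2. *Portfolios of cost $H$ exist. At any lexicographic minimizer among them, the last charge function equals $\min_\theta\{\operatorname{dist}(\theta)-\Psi(\theta)\}$.*

*All coefficients are polynomially bounded in $N$, $T$, and the given coefficients.*

*Proof.* (Schools.) The list has three parts.

- First come groups $a=D,D-1,\dots,1$. Group $a$ contains $n-1$ *digit schools* of fee $\beta_a$, followed by $n$ *labels* of fee $L$, numbered $r=0,\dots,n-1$.
- Next come the *arc schools*. The arc $(u,w)$ has anchor $(D+u)L$. These schools are listed by midpoint. Ties are listed by nonincreasing ratio of the slope of the arc weight to the fee.
- Last come the *closing schools*, $n-1$ of fee $\beta_a$ for each $a$.

Let $H=(D+T)L+N-1$.

Given a portfolio, let $r_a$ be the number of digit schools it takes from group $a$. These digits define $\theta$. Call group $a$ *clean* if the portfolio takes label $r_a$ and no other label of that group.

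Let $\xi_a$ be the amount spent before the labels of group $a$, minus $(D-a)L$, and put $\xi_{D+1}=0$. If the groups preceding group $a$ are clean, then $\xi_a=\theta_{a-1}$ and $\xi_{a+1}=\theta_a$.

(Clean groups.) Define

$$A_a=\xi_a^2-L\xi_a+\frac{L^2}2-\pi_{a,0}(\xi_{a+1})+\sum_j\Bigl(\pi_{a,r}(x)-x^2+Lx-\frac{L^2}2\Bigr).$$

The sum runs over the chosen labels $j$ of group $a$, where $r$ is the number of label $j$ and $x=P_j-(D-a)L$. Each summand is affine in $x$, with slope $L-2\beta_ar-\beta_a+1\ge L-2N$. Hence $A_a$ is a charge function.

Suppose that the preceding groups are clean.

- If no label is chosen, then $A_a\ge L^2/2-LN>0$.
- If only label $r$ is chosen, then $A_a=\pi_{a,r}(\theta_{a-1})-\pi_{a,r_a}(\theta_{a-1})$. This is zero for $r=r_a$ and positive otherwise.
- Each chosen label after the first has $x\ge L$ and adds at least $(L-2N)L-L^2/2>0$.

Thus $A_a\ge0$, with equality exactly when group $a$ is clean.

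(Paths.) Put $\omega=DL+\xi_1$, and let $P_*$ be the amount spent before the closing schools. With $j$ ranging over the chosen arc schools, define

$$J=\sum_j\tau_j(P_j)+(\omega+LT)^3-\omega^3-3LT\xi_1^2+3H\bigl(P_*^2-(\omega+LT)^2\bigr).$$

The cubic terms in $\xi_1$ cancel, so $J$ is a charge function.

Suppose that all groups are clean and the cost is $H$. The digit schools and closing schools together cost at most $2N-2<L$. Reduction modulo $L$ shows that they cost exactly $N-1$. The arc schools therefore cost $LT$, and $P_*=\omega+LT$. By (1),

$$J=3\sum_jg_j\bigl((P_j-\alpha_j)^2-\theta^2\bigr).$$

For the arc $j=(u,w)$, we have $P_j-\alpha_j=\theta+L\zeta_j$, where $\zeta_j$ is the total length of the earlier chosen arcs minus $u$. Because $L>2\theta$, it follows that $J\ge0$, with equality exactly when every $\zeta_j$ is zero. This happens exactly when the chosen arcs form a path from $0$ to $T$.

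(Path weights.) Let $\operatorname{wt}_j$ be the weight function of arc $j$. Define

$$F=\sum_{\text{chosen arcs }j}\operatorname{wt}_j(P_j-\alpha_j)-\sum_a\lambda_a\xi_a^2-\sum_{\text{chosen labels }(a,r)}\psi_a(r).$$

Our list is $(A_D,\dots,A_1,J,F)$. Every choice of $\theta$ and a source–sink path gives a portfolio of cost $H$ on which the first $D+1$ functions vanish, since closing schools can supply the remaining $N-1-\theta$. The preceding steps show that every lexicographic minimizer has this form. On such a portfolio, $F$ is the weight of the path at $\theta$, minus $\Psi(\theta)$. This proves property 2.

(Order.) The rate of $A_a$ is $2$ on the digit schools of group $a$. It decreases strictly within $(0,1]$ along that group's labels and is zero afterward. It therefore falls at every boundary adjacent to a label of group $a$. Its only other change is at the start of the labels of group $a+1$, where the earlier function $A_{a+1}$ falls. This verifies Definition 1 at all boundaries adjacent to labels.

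No rate changes between two digit schools or between two closing schools. On arc schools, all $A_a$ have rate zero, while $J$ has rate $6H-3(2\alpha_j+g_j)>0$. This rate falls whenever the midpoint increases, and it falls to zero at the closing schools. Between arcs with equal midpoints, only the rate of $F$ can change, and the tie-breaking rule prevents it from rising. ∎

### 3.4 A lower bound on computation time

**Theorem 2 (The product $mG$ is necessary).** *Assume Hypothesis 1. For all $\gamma,\varepsilon>0$, there is a constant $C$ such that no algorithm finds a $(1-m^{-C})$-optimal portfolio in $O(m^{1+\gamma-\varepsilon})$ time on all markets in which*

- *$G\le m^\gamma$;*
- *the fees are powers of two and take at most $C$ distinct values;*
- *the data have at most $C\log m$ bits.*

*If $\gamma\le1$, the same holds with at most four distinct fees.*

*Proof.* Suppose that such an algorithm exists for the constant $C$ determined below. We may assume that $\varepsilon<\gamma$. Choose $D$ so large that

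$$\Bigl(1-\frac\varepsilon{1+\gamma}\Bigr)\Bigl(1+\frac{4\gamma+2}D\Bigr)<1. \tag{2}$$

(Reduction.) Take a branching program with $s$ arcs and sufficiently many variables $k$. Delete the vertices that lie on no source–sink path; if none remain, the program is unsatisfiable. Number the rest topologically, and subdivide each arc $(u,w)$ into $w-u$ arcs, keeping its label on the first. There are now at most $s^2$ arcs, and all source–sink paths have the same number $q\le s$ of arcs.

Let $k_1$ be the largest multiple of $D$ not exceeding $\gamma k/(1+\gamma)$. Put $N=2^{k_1}$ and $n=N^{1/D}$. Identify the assignments to the first $k_1$ variables with the numbers $\theta<N$. Number the assignments to the remaining variables $z=1,\dots,M$.

For each $z$, form a parametric graph $\mathcal G_z$ by replacing every arc of the program with a copy of the graph in Lemma 2. Choose $\varphi$ to equal $1$ exactly when that arc bears a literal that is false under $(\theta,z)$. This is possible because, for fixed $z$, a literal depends on at most one digit of $\theta$. The graph $\mathcal G_z$ has $S=O(s^2n^2)$ arcs.

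Join the source of each $\mathcal G_z$ to the source of $\mathcal G_{z+1}$ by an arc of weight zero, and do the same for the sinks. A path from the first source to the last sink traverses exactly one $\mathcal G_z$. Therefore

$$\operatorname{dist}(\theta)-q\Phi(\theta)=\min_z\ \min_{\text{program paths}}\ \#\{\text{literals on the path false under }(\theta,z)\}.$$

The minimum of this expression over $\theta$ is zero exactly when the program is satisfiable.

Number the vertices topologically, one graph $\mathcal G_z$ after another. At most $S+2$ arcs cross any gap, so Lemma 3 applies with $W=O(S)$. Apply Lemma 4 to the result with $\Psi=q\Phi$, and then apply Lemma 1. The fees belong to $\{\beta_1,\dots,\beta_D,L,LW,4LW\}$. Evaluating $F$ on any portfolio within $\eta/2$ of optimal decides satisfiability.

(Computation time.) Put $\mu=2^{k/(1+\gamma)}$. Then $M=O(\mu)$, $N\le\mu^\gamma$, and $n\le\mu^{\gamma/D}$. The market has $O(MS^2)=O(\mu s^4n^4)$ schools, and

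$$G=32NW=O(\mu^\gamma s^2n^2).$$

If necessary, duplicate an arc before applying Lemma 4 until $m\ge G^{1/\gamma}$. We still have

$$m=O\bigl(s^{O(1)}\mu^{1+(4\gamma+2)/D}\bigr).$$

Since $N\le m^\gamma$ and $T=O(m)$, all coefficients are $m^{O(1)}$, as are $H$ and $1/\eta$. Feasible valuations are at most $H+1$. Hence, for a constant $C$ depending only on $\gamma$ and $D$, the market meets the stated restrictions and a $(1-m^{-C})$-optimal portfolio is within $\eta/2$ of optimal.

The construction takes $\tilde O(m)$ time. By (2), the supposed algorithm decides satisfiability in $2^{(1-\delta)k}s^{O(1)}$ time for some $\delta>0$, contradicting Hypothesis 1.

(Four fees.) Every integer-valued function of $\theta$ is digital in base $N$, with a single digit. If $\gamma\le1$, keep the same graph but apply Lemma 4 in that base. This uses $O(N)=O(\mu)$ additional schools, and the only fees are $1$, $L$, $LW$, and $4LW$. ∎

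Taking $\gamma<\min\{1,1/c\}$ excludes the running time $O(mG^{1-\varepsilon}+G^c)$ mentioned in the introduction. The reduction is deterministic, so the randomized form of Hypothesis 1 gives the same bound for randomized algorithms.

## 4 An algorithm for small fees

Let $\Delta=G$ if the fees are divisible, and let $\Delta=G^2$ otherwise. We assume without loss of generality that each $g_j\le H<\sum_ig_i$ and that $0=t_0<t_1\le\dots\le t_m$. For now, assume also that each $f_j<1$.

### 4.1 Proximity to a fractional portfolio

Example 1 shows that nearby budgets can have unrelated optimal portfolios. Cumulative spending is more stable. To prove this, we use a standard exchange lemma.

**Lemma 5 (Equal subtotals).** *Two sets of schools, each with total fee at least $\Delta$, have nonempty subsets with a common total fee of at most $\Delta$.*

*Proof.* If the fees are divisible, add the fees of either set in nonincreasing order. Both the running total and $G$ are multiples of the next fee, so the total reaches $G$ exactly.

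Otherwise, take $G$ schools from each set. Let their partial sums be $s_0,\dots,s_G$ and $s'_0,\dots,s'_G$, where we may assume that $s_G\le s'_G$. For each $i$, the least $s'_l\ge s_i$ exceeds $s_i$ by one of $0,\dots,G-1$. Two of these $G+1$ excesses coincide, and subtraction gives the required subsets. ∎

Put $a_j=-\ln(1-f_j)$ and $u_j=t_j-t_{j-1}$. For $x\in[0,1]^m$, define the *losses*

$$\Lambda_0(x)=0,\qquad\Lambda_j(x)=e^{-a_jx_j}\bigl(\Lambda_{j-1}(x)+u_j\bigr).$$

Thus $\Lambda_m(x)=\sum_ku_k\exp(-\sum_{j\ge k}a_jx_j)$. If $x$ is the characteristic vector of a portfolio, then its valuation is $t_m-\Lambda_m(x)$.

**Definition 2 (Stationary portfolio).** A vector $y\in[0,1]^m$ is *stationary* if there is a $\nu_0>0$ such that the numbers

$$\nu_j=e^{a_jy_j}\nu_{j-1},\qquad R_j=\sum_{i\le j}u_i\nu_{i-1}$$

satisfy

$$y_j>0\implies a_jR_j\ge g_j,\qquad y_j<1\implies a_jR_j\le g_j. \tag{3}$$

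Observe that $0<R_1\le\dots\le R_m$ and $R_j=\nu_j\Lambda_j(y)$. Let $\kappa$ be the ratio of the largest value of $g_j/a_j$ to the smallest.

**Theorem 3 (Proximity of cumulative spending).** *Let $\Gamma\ge G(1+\ln\kappa)$, and let $y$ be stationary with $H-2\Gamma\le\sum_jg_jy_j\le H-\Gamma$. Put $d_j(x)=\sum_{i\le j}g_i(x_i-y_i)$. Then some optimal portfolio $x$ satisfies*

$$-2\Delta\le d_j(x)\le2\Gamma+2\Delta\qquad(j=0,\dots,m).$$

*Proof.* (Rounding.) Let $j_1<\dots<j_p$ be the fractional coordinates of $y$. At each of them, $g_j=a_jR_j$. Round them from last to first to obtain $\hat x$, rounding down whenever this keeps the surplus

$$s_i=\sum_{l\ge i}a_{j_l}(\hat x_{j_l}-y_{j_l})$$

nonnegative. Here $s_{p+1}=0$. Since all surpluses are nonnegative, $\Lambda_m(\hat x)\le\Lambda_m(y)$.

Rounding down gives $s_i\le s_{i+1}$, and rounding up gives $s_i\le a_{j_i}$. By induction, $s_i\le G/R_{j_i}$. If $p>0$, the increase in cost is

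$$
\begin{aligned}
\sum_iR_{j_i}(s_i-s_{i+1})
&=R_{j_1}s_1+\sum_{i\ge2}(R_{j_i}-R_{j_{i-1}})s_i\\
&\le G+G\sum_{i\ge2}\ln\frac{R_{j_i}}{R_{j_{i-1}}}\le\Gamma .
\end{aligned}
$$

Thus $\hat x$ is feasible, and every optimal $x$ has $\Lambda_m(x)\le\Lambda_m(y)$.

(Comparing loss with spending.) For any portfolio $x$, put $z_0(x)=0$ and

$$z_j(x)=R_j\ln\frac{\Lambda_j(y)}{\Lambda_j(x)}.$$

The recursion for the losses becomes

$$z_j(x)=\chi_j\bigl(z_{j-1}(x)\bigr)+a_jR_j(x_j-y_j), \tag{4}$$

where $\chi_1(z)=z$ and, for $j\ge2$,

$$\chi_j(z)=-R_j\ln\Bigl(1-\frac{R_{j-1}}{R_j}+\frac{R_{j-1}}{R_j}e^{-z/R_{j-1}}\Bigr).$$

Each $\chi_j$ is increasing and concave, with $\chi_j(0)=0$ and $\chi_j'(0)=1$. In particular, $\chi_j(z)\le z$. By (3), the last term of (4) is at most $g_j(x_j-y_j)$. Hence $d_j(x)-z_j(x)$ starts at zero and is nondecreasing in $j$.

An optimal $x$ has $z_m(x)\ge0$ and $d_m(x)\le2\Gamma$. It therefore satisfies

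$$d_j(x)-2\Gamma\le z_j(x)\le d_j(x),\qquad0\le d_m(x)\le2\Gamma. \tag{5}$$

Choose an optimal $x$ that minimizes $\sum_j|d_j(x)|$.

(Upper bound.) Suppose that $d_k(x)>2\Gamma+2\Delta$. Let $[l,r]$ be the maximal interval of indices containing $k$ on which $d_j(x)>2\Gamma+\Delta$. Then $1\le l$ and $r<m$. The schools in $[l,k]$ with $x_j>y_j$ have total fee greater than $\Delta$. So do the schools in $[k+1,r+1]$ with $x_j<y_j$.

Choose subsets of these two sets by Lemma 5. Remove the first subset from $x$ and add the second, obtaining a portfolio $x'$ of the same cost. The differences $\delta_j=d_j(x)-d_j(x')$ lie in $[0,\Delta]$ and vanish outside $[l,r]$, and $\delta_k>0$. We claim that

$$z_j(x')\ge z_j(x)-\delta_j\qquad\text{for all }j. \tag{6}$$

This holds for $j=0$. Assume it for $j-1$, and write $z=z_{j-1}(x)$. If $\delta_{j-1}>0$, then (5) gives $z-\delta_{j-1}>0$. Since $\chi_j'\le1$ on the positive axis, in all cases

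$$\chi_j\bigl(z_{j-1}(x')\bigr)\ge\chi_j(z-\delta_{j-1})\ge\chi_j(z)-\delta_{j-1}. \tag{7}$$

Removed schools have $y_j<1$, and added schools have $y_j>0$. By (3),

$$a_jR_j(x'_j-x_j)\ge g_j(x'_j-x_j)=\delta_{j-1}-\delta_j. \tag{8}$$

Substituting (7) and (8) into (4) proves (6). As $\delta_m=0$, the portfolio $x'$ is optimal. It has a smaller value of $\sum_j|d_j|$, which is a contradiction.

(Lower bound.) Suppose that $d_k(x)<-2\Delta$. Take the maximal interval $[l,r]$ containing $k$ on which $d_j(x)<-\Delta$. Using Lemma 5, add schools in $[l,k]$ with $x_j<y_j$, and remove schools of equal total fee in $[k+1,r+1]$ with $x_j>y_j$.

Now $\delta_j\in[-\Delta,0]$. If $\delta_{j-1}<0$, then (5) gives $z-\delta_{j-1}<0$. Since $\chi'_j\ge1$ on the negative axis, (7) remains true. Inequality (8) is unchanged, and the same contradiction follows. ∎

### 4.2 A narrow dynamic program

It remains to find a suitable $y$. Given positive *cut points* $\nu_1^*,\dots,\nu_m^*$ and a value of $\nu_m$, define, for $j=m,\dots,1$,

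$$y_j=\min\Bigl\{1,\max\Bigl\{0,\frac{\ln(\nu_j/\nu_j^*)}{a_j}\Bigr\}\Bigr\},\qquad\nu_{j-1}=e^{-a_jy_j}\nu_j. \tag{9}$$

Each $\nu_{j-1}$ is a continuous, nondecreasing, piecewise linear function of $\nu_j$. Consequently, $R_j$ is such a function of $\nu_{j-1}$. This function depends only on the cut points preceding $j$, and its range is $(0,\infty)$.

We can therefore choose each $\nu_j^*$ in turn so that $R_j=g_j/a_j$ when $\nu_{j-1}=\nu_j^*$. Every value of $\nu_m$ then gives a stationary $y$. Indeed, $y_j>0$ implies $\nu_{j-1}\ge\nu_j^*$, and $y_j<1$ implies $\nu_{j-1}\le\nu_j^*$.

**Algorithm 1** (Dynamic program near a stationary portfolio).

1. Sort the schools by utility, and set $\Gamma=G(2+\ln\kappa)$. If $H\le2\Gamma$, run the dynamic program of Kapur and Hong and stop.
2. Compute the cut points.
3. Bisect on $\ln\nu_m$ until the vector $y$ in (9) has cost within $1/4$ of $H-3\Gamma/2$.
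4. For each $j\ge1$, retain the integers $h\in[0,H]$ within $2\Gamma+2\Delta+1$ of $\sum_{i\le j}g_iy_i$. Starting from $V[0,0]=0$, compute on these states
$$V[j,h]=\max\bigl\{V[j-1,h],\ (1-f_j)V[j-1,h-g_j]+f_jt_j\bigr\}.$$
All other states have value $-\infty$.
5. Recover a portfolio attaining $\max_hV[m,h]$.

**Theorem 4 (Validity of Algorithm 1).** *Suppose that the data have $B$ bits. On a real RAM with unit-cost arithmetic, exponentials, and logarithms, an optimal portfolio can be found in*

$$O\bigl(m\Delta+mG(B+\log m)\bigr)$$

*operations. On a word RAM, a $(1-\varepsilon)$-optimal portfolio can be found in $m\Delta\cdot(B+\log(m/\varepsilon))^{O(1)}$ time. Both statements allow $f_j=1$.*

*Proof.* (Optimality.) Distinct valuations differ by at least $2^{-2mB}$. Replacing each $f_j=1$ by $1-2^{-4mB}$ lowers any valuation by at most $m2^{B-4mB}$, so it creates no new optimal portfolio. After this replacement, $2^{-B}\le a_j\le4mB$. Hence $\Gamma=O(G(B+\log m))$.

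Step 4 uses the recursion of Kapur and Hong, with $h$ denoting exact expenditure. It optimizes over the portfolios whose cumulative spending stays in the retained states. By Theorem 3, these include an optimal portfolio.

(Computation time.) The graph of $R_j$ against $\nu_j$ is polygonal, with at most $2j$ breakpoints. Its end pieces lie on lines through the origin. It is obtained from the preceding graph in three operations:

- Apply the shear $(\nu,R)\mapsto(\nu,R+u_j\nu)$.
- Find a point of height $g_j/a_j$, whose abscissa is $\nu_j^*$, and insert two copies of it.
- Multiply the abscissae of the second copy and all later breakpoints by $e^{a_j}$.

Store the breakpoints in a balanced search tree, with a pending linear map at each node. Each operation takes $O(\log m)$ time, so step 2 takes $O(m\log m)$.

Let $A=\sum_ja_j\le4m^2B$. Since $t_je^{-A}\le R_j/\nu_{j-1}\le t_j$, we have $|\ln\nu_j^*|=O(m^2B)$. As $\ln\nu_m$ increases from $\min_j\ln\nu_j^*$ to $A+\max_j\ln\nu_j^*$, the vector $y$ increases continuously from all zeros to all ones. In (9), $\ln\nu_{j-1}$ is 1-Lipschitz in $\ln\nu_j$, so the cost of $y$ is $m2^{2B}$-Lipschitz in $\ln\nu_m$. Step 3 therefore needs $O(B+\log m)$ evaluations, each taking $O(m)$ time. Step 4 has $O(m(\Gamma+\Delta))$ states.

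(Finite precision.) Use floating-point arithmetic with unit roundoff $\varrho$. In step 2, a breakpoint undergoes at most two nonnegative linear maps per school. A new breakpoint is a convex combination of its neighbors or, on an end piece, a positive multiple of its neighbor.

Regard the interpolation weights as given, and perform these same operations exactly. This defines exact cut points and exact graphs. Only nonnegative quantities are added, so by induction on $j$ the stored breakpoints have relative error $O(j\varrho)$. At the exact cut points, therefore, $R_j=(1\pm O(m\varrho))g_j/a_j$.

Let $y$ be defined by (9) from the exact cut points and the value of $\nu_m$ selected in step 3. It satisfies (3) up to factors $1\pm O(m\varrho)$. Errors only add when (9) is evaluated in logarithms, so the cumulative spending of $y$ is computed to within $\varrho\,m^{O(1)}2^{O(B)}$.

Change each $a_j$ by a factor $1\pm O(m\varrho)$ so that (3) holds exactly with the same $R_j$. Let $\tilde\nu_j$ be the resulting values of $\nu_j$, with $y$ and $\nu_0$ fixed. Replace $u_j$ by $u_j\nu_{j-1}/\tilde\nu_{j-1}$, which keeps every $R_j$ unchanged. Then $y$ is exactly stationary in a perturbed market with the same fees. The loss of every portfolio changes by a factor $\exp(\pm O(m\varrho A))$.

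Take $\log(1/\varrho)$ to be a sufficiently large multiple of $B+\log(m/\varepsilon)$. The margins in steps 1, 3, and 4 ensure that Theorem 3 applies to the perturbed market and that one of its optimal portfolios stays in the retained states. In the original market, losses are at most $2^B$ and the optimal valuation is at least $2^{-2B}$. That portfolio is therefore $(1-\varepsilon/2)$-optimal. Step 4 introduces a further relative error of only $O(m\varrho)$. ∎

## 5 Conclusion and ideas for future research

Consider divisible fees with $G\le m^\gamma$, data of $O(\log m)$ bits, and sufficiently fine inverse-polynomial accuracy. Under Hypothesis 1, Theorems 2 and 4 show that the optimal exponent of $m$ on a word RAM is exactly $1+\gamma$. The table summarizes the results, with running times stated for $O(\log m)$-bit data.

| Fees | Algorithm 1 | Lower bound under Hypothesis 1 |
|---|---|---|
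| Bounded integers | $\tilde O(m)$ | $\Omega(m)$, unconditionally |
| Four powers of two, $G\le m$ | $\tilde O(mG)$ | $(mG)^{1-o(1)}$ |
| Divisible | $\tilde O(mG)$ | $(mG)^{1-o(1)}$ |
| Arbitrary integers | $\tilde O(mG^2)$ | $(mG)^{1-o(1)}$ |

### 5.1 Arbitrary integer fees

A factor of $G$ separates the bounds in the last row. It enters only through Lemma 5, whose order of magnitude is attained by the fees $G$ and $G-1$. Fast knapsack algorithms overcome this obstacle by regrouping the items. The college application recursion must process the schools in order of utility, so closing the gap appears to need another idea.

### 5.2 Small budgets

The markets in Theorem 2 have large budgets. Our results leave open whether a running time of $O((m+H)^{2-\delta})$ is possible for arbitrary integer fees.
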